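# Fusion Frame Phase Retrieval at the Critical Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusion frame phase retrieval seeks a signal in $\mathbb C^d$, up to a global phase, from the norms of its projections onto $N$ subspaces. The signal has $2d-1$ real parameters, yet $2d-1$ projections are known not to determine it. We ask how much ambiguity is left. For i.i.d. Haar projections whose rank $r$ and corank $d-r$ exceed an absolute constant, we prove that the number of solutions is bounded in probability, uniformly in $d$, and that every false solution lies at relative distance of exact order $d^{-1/2}$ from the signal. The expected number of solutions is instead of order $\sqrt d\,e^{\Theta(d/\min(r,d-r))}$. We also show that $2d$ projections give polynomially stable recovery, and that $2d-1-k$ projections confine all solutions within relative distance $O(\sqrt{(k+1)\log d/d})$. The corresponding results hold in $\mathbb R^d$.

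## 1 Introduction

Phase retrieval is the task of recovering $x\in\mathbb F^d$, where $\mathbb F=\mathbb R$ or $\mathbb C$, from intensities $|\langle x,f_j\rangle|^2$. A unimodular factor is always lost, so the number of real parameters is $n=d$ over $\mathbb R$ and $n=2d-1$ over $\mathbb C$. In the fusion frame version [3, 6], the data are $y_j=x^*A_jx$, $j=1,\dots,N$, where the $A_j$ are orthogonal projections.

Most quantitative guarantees require substantial oversampling. For random rank-one measurements, a large multiple of $d$ gives stable recovery [4, 7]. For i.i.d. Haar projections of bounded rank, Liu, Gao and Wang [10] proved that gradient descent with a two-stage initialization succeeds with $O(d\log^2d)$ measurements. Thresholds for the ratio $N/d$ have been studied for Bayesian estimation [12] and for descent methods with higher-rank Gaussian measurements [16]. These asymptotic results do not distinguish $N=n$ from $N=n+o(n)$.

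The exact threshold for uniqueness is known. Huang, Rong, Wang and Xu [9] showed that $n+1$ generic projections determine almost every signal. Xu [17] showed by a parity argument that $2d-1$ positive semidefinite measurements in $\mathbb C^d$ cannot do so. Neither result measures how badly uniqueness fails at $N=n$, or how stable it is at $N=n+1$.

The available evidence suggests exponential ambiguity. Bézout's theorem allows $2^{n-1}$ isolated solutions up to phase, and generic real rank-one measurements attain this number, one for each sign pattern modulo a global sign. A system of $n$ independent Kostlan quadratic equations has $2^{n/2}$ real solutions on average [15]. We study the following question in the model of [10].

**The Critical Ambiguity Problem.** *Let $A_1,\dots,A_n$ be i.i.d. Haar projections of rank $r$, and fix $x$. How many signals have the same measurements as $x$, and where are they?*

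Our contributions are as follows.

**We prove that the ambiguity does not grow with the dimension.** Once $\min(r,d-r)$ exceeds an absolute constant, the number of solutions is bounded in probability. A false solution exists almost surely, and all false solutions are at distance of order $d^{-1/2}$.

**We determine the growth of the mean number of solutions.** It is exponential for bounded rank and of order $\sqrt d$ for half-dimensional subspaces. The mean is therefore dominated by rare frames.

**We give error bounds on both sides of the threshold.** Recovery of a fixed signal is polynomially stable at the minimal number $n+1$. With $n-o(d/\log d)$ measurements, every solution still converges to the signal.

We use the Kac–Rice formula [1, 2], which has also been applied to phase retrieval landscapes [11], together with the standard device of restricting a first moment to a typical event. The new ingredient is the choice of this event. The direction of a false solution accounts for half the variance of the data in the *linearized* system at $x$. That system then has an abnormally short solution, a property that can be tested without knowing the false solution.

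We do not compute the rank constant, and we claim nothing for smaller ranks or coranks. The results concern the solution set and do not provide an efficient algorithm.

Section 2 states the theorems. Section 3 proves the two main lemmas, and Section 4 deduces the theorems. Section 5 contains the estimates for a single projection. Standard tools are collected in the appendix.

## 2 Ambiguity Analysis

Throughout, $A_1,\dots,A_N$ are i.i.d. Haar rank-$r$ orthogonal projections in $\mathbb F^d$, and $x$ is a fixed unit vector. Set
$$\beta=\dim_{\mathbb R}\mathbb F,\qquad n=\beta(d-1)+1,\qquad r_*=\min(r,d-r),$$
$$F_j(z)=z^*A_jz-x^*A_jx,\qquad \operatorname{dist}(z,x)=\min_{|\omega|=1}\|z-\omega x\|.$$
A *solution* is a zero of $F=(F_j)_{j\le N}$, taken up to a unimodular scalar. It is *false* if it differs from $x$. Let $Z$ be the number of solutions.

We assume $r_*\ge r_0$, where $r_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $r_0$ is chosen after them.

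**Theorem 2.1 (Bounded ambiguity).** *Let $N=n$. Almost surely $Z$ is finite and even, and*
$$\mathbb P(Z>T)\le C\sqrt{\log T}\;T^{-1+C/r_*},\qquad T\ge2 .$$
*For $0<L_0\le1\le L\le\sqrt d$, with probability at least $1-CL_0-Ce^{-cL^2}$, every false solution satisfies*
$$\frac{L_0}{\sqrt d}\le\operatorname{dist}(z,x)\le\frac{L}{\sqrt d}.$$

*Proof.* See Subsection 4.1. ∎

**Theorem 2.2 (Mean ambiguity).** *If $N=n$, then*
$$c\sqrt d\,e^{cd/r_*}\le\mathbb EZ\le C\sqrt d\,e^{Cd/r_*}.$$

*Proof.* See Subsection 4.2. ∎

The next theorem allows other values of $N$ and inexact data.

**Theorem 2.3 (Both sides of the threshold).**

1. *Let $N=n-k$ with $0\le k\le n/2$. With probability at least $1-d^{-k-1}-e^{-cd}$, every $z$ with $\|F(z)\|_\infty\le d^{-C}$ satisfies*
$$\operatorname{dist}^2(z,x)\le C\,\frac{(k+1)\log d}{d}.$$
2. *Let $N\ge n+1$. With probability at least $1-C/d$,*
$$\operatorname{dist}(z,x)\le d^{C}\|F(z)\|_\infty\qquad\text{for all }z\in\mathbb F^d .$$

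*Proof.* See Subsection 4.3. ∎

## 3 Counting Conditions and Exclusion Conditions

**Coordinates.** Represent signals in $\mathcal W=\{z:x^*z\ge0\}$, where $\operatorname{dist}(z,x)=\|z-x\|$. This is half of a real $n$-dimensional space, in which all derivatives are taken. Write $z=mx+\sigma\mathbf e$ with a unit vector $\mathbf e\perp x$. By Lemma A.1, we only need to count points with $m,\sigma>0$. Define $\rho\in(0,1)$ and $\phi\in(0,\pi)$ by
$$m+i\sigma=\frac{1+\rho e^{i\phi}}{1-\rho e^{i\phi}}.$$
Put $\epsilon=\cos\phi$, $D_\pm=1+\rho^2\pm2\rho\epsilon\ge\sin^2\phi$ and $\Gamma=\|z-x\|\|z+x\|$. Direct calculation gives
$$\begin{gathered}
\rho=\frac{\|z-x\|}{\|z+x\|}\le\Gamma,\qquad \Gamma e^{i\phi}=\|z\|^2-1+2i\sigma,\qquad \|z\|^2=\frac{D_+}{D_-},\\
m=\frac{1-\rho^2}{D_-},\qquad \sigma=\frac{2\rho\sin\phi}{D_-},\qquad \frac{dm\,d\sigma}{\sigma}=\frac{2\,d\rho\,d\phi}{D_-\sin\phi}.
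\end{gathered}\tag{3.1}$$
We have $|\log\|z\||\le\frac{2\rho}{1+\rho^2}\operatorname{artanh}|\epsilon|$ and $\operatorname{artanh}|\epsilon|\le|\epsilon|-\log\sin\phi$. Hence
$$\|z\|^{\pm1}\sin\phi\le e^{2\rho|\epsilon|}.\tag{3.2}$$

**One projection.** On $P=\operatorname{span}_{\mathbb F}(x,\mathbf e)$, the matrix $zz^*-xx^*$ has eigenvalues $\Gamma(\epsilon\pm1)/2$. Choose its orthonormal eigenvectors as real combinations of $x,\mathbf e$, so that $z$ has nonnegative coordinates. In this basis, write the compression of a projection $A$ to $P$ as
$$B=\begin{pmatrix}t+v&b\\ \bar b&t-v\end{pmatrix},\qquad b\in\mathbb F.$$
Then
$$z^*Az-x^*Ax=\Gamma(\epsilon t+v),\qquad Y:=\frac{z^*Az}{\|z\|^2}=t+\gamma v+\alpha\operatorname{Re}b,\tag{3.3}$$
where $\gamma=\epsilon+\sigma\sin\phi/\|z\|^2$ and $\alpha=\sqrt{1-\gamma^2}$. By (3.1), $|\gamma-\epsilon|\le2\rho$.

Define
$$a=\tfrac\beta2(r-1)-1,\quad a'=\tfrac\beta2(d-r-1)-1,\quad M=a+a',\quad p=\frac aM,\quad s^2=\frac{p(1-p)}M,$$
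$$\eta=\frac{s}{p(1-p)},\qquad \kappa=\frac ps,\qquad \iota=\min(1,\kappa|\epsilon|).$$
Thus $cn\le M\le n/2$, $\eta^2=1/a+1/a'\asymp1/r_*$ and $\sqrt a\le\kappa\le n$. The matrix $B$ has the matrix beta density $c_0H\,dt\,db\,dv$ on $0\prec B\prec I$ (see [5] and [13, §3.3]), where
$$H=\Big(\frac{\det B}{p^2}\Big)^{a}\Big(\frac{\det(I-B)}{(1-p)^2}\Big)^{a'}.$$
Extend $H$ by zero, and let $H_\epsilon(t,b)$ be its value at $v=-\epsilon t$.

Put $\psi(y)=\sqrt{y(1-y)}$ and $\Psi=\psi/\psi(p)$. Let $\mu_j=\mathbb E\chi_j$. One coordinate of a uniform unit vector in $\mathbb R^{n-1}$ has density $f_0=\mu_{n-2}/\sqrt{2\pi}$ at zero. Define the measures
$$\nu=\frac{c_0\psi(p)}{f_0}\,dt\,db,\qquad Q_z=\|z\|\sin\phi\;\Psi(Y)H_\epsilon\,\nu .$$
In the Kac–Rice formula at $z$, each $B_j$ is integrated against $\Lambda_z=\Gamma^{-1}c_0H_\epsilon\,dt\,db$. With $\bar\varsigma=\|z\|\psi(Y)$, we have
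$$\bar\varsigma\,\Lambda_z=\frac{f_0}{2\sigma}\,Q_z.\tag{3.4}$$
Lemma 5.2 bounds the total mass of $Q_z$ by
$$\mathcal M=(\sin\phi)^{a/2}\exp(C\eta^2\rho^2-c\iota^2).\tag{3.5}$$

**The Jacobian.** Let $N\le n$ and $J=\det(DF\,DF^\top)^{1/2}$. Let $\Sigma$ be the set of zeros of $F$ in $\mathcal W$ at which $J>0$. The real dimension of $P^\perp$ is $n'=n-\beta-1$.

Condition on $\mathbf B=(B_j)_j$. By invariance, the components of $A_jx$ and $A_jz$ in $P^\perp$ are
$$\varsigma_j'\,\omega_j\qquad\text{and}\qquad \varsigma_j(\zeta_j\omega_j+\zeta_j'\omega_j').$$
Here $(\omega_j,\omega_j')$ are independent uniform $\mathbb F$-orthonormal pairs. The scalars are functions of $B_j$, with $|\zeta_j|^2+|\zeta_j'|^2=1$ and $\varsigma_j^2=z^*(B_j-B_j^2)z\le\bar\varsigma_j^{\,2}$.

Generate each pair by Gram–Schmidt over $\mathbb F$ from independent standard Gaussian vectors $g_j,g_j'$ in $P^\perp\cong\mathbb R^{n'}$. In $DF(z)$, replace $\omega_j$ by $g_j/\mu_{n'}$ and $\omega_j'$ by $g_j'/\mu_{n'-\beta}$. Call the resulting Jacobian $\widetilde J$.

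Given the pairs, the new rows are independent and their means are the old rows. Minors are multilinear in the rows. For any event $\mathcal G$ determined by $(A_jx)_j$, Jensen's inequality therefore gives
$$\mathbb E[J1_{\mathcal G}\mid\mathbf B]\le\mathbb E[\widetilde J\mid\mathbf B]\;\mathbb P^\star_{\mathbf B}(\mathcal G),\tag{3.6}$$
where $\mathbb P^\star_{\mathbf B}$ is the Gaussian law reweighted proportionally to $\widetilde J$. Set
$$\Phi(z)=\int\mathbb P^\star_{\mathbf B}(\mathcal G)^2\,dQ_z^{\otimes N}.$$
By (3.5), we always have $\Phi(z)\le e^{Cn\rho^2/r_*}$.

**Lemma 3.1 (Counting Conditions).** *Let $\Omega=\{z\in\mathcal W:\sigma>0,\ \rho_1\le\rho\le\rho_2\}$ and $\mathcal E=e^{Cn\rho_2^2/r_*}\sup_\Omega\Phi^{1/2}$.*

1. *If $N=n$, then $\mathbb E[\#(\Sigma\cap\Omega)1_{\mathcal G}]\le C\sqrt n\,\rho_2\,\mathcal E$.*
2. *If $N=n-k\ge1$, then $\mathbb E[\mathcal H^k(\Sigma\cap\Omega\cap\{\|z\|\le3\})1_{\mathcal G}]\le d^{C(k+1)}\rho_1^{-2}\mathcal E$.*

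*Proof.* (1) Let $K$ consist of the $\beta+1$ columns of $DF$ corresponding to $\mathbb Rx\oplus\mathbb F\mathbf e$. On $F_j=0$, its $j$-th row is $\mathcal L(t_j,b_j)$ for a fixed linear map $\mathcal L$.

In the real plane spanned by the eigenbasis, this map is $(t,\operatorname{Re}b)\mapsto2(\operatorname{Re}B)z$. Its determinant is $4\|z\|^2(\gamma-\epsilon)=4\sigma\sin\phi$. Over $\mathbb C$, the derivative along $i\mathbf e$ is $\pm2m\operatorname{Im}b$. Thus, by (3.2),
$$|\det\mathcal L|=4\sigma\sin\phi\,(2m)^{\beta-1}\le C\sigma.\tag{3.7}$$

If $G$ is an $n\times n'$ standard Gaussian matrix, successive projection of its columns gives
$$\mathbb E|\det[K\,|\,G]|=\mu_1\cdots\mu_{n'}\det(K^\top K)^{1/2}.$$
The Gaussian entries in row $j$ of our matrix have standard deviation at most $2\bar\varsigma_j/\mu_{n'-\beta}$. Rescaling rows and using Cauchy–Binet, we get
$$\mathbb E[\widetilde J\mid\mathbf B]\le\Big(\frac2{\mu_{n'-\beta}}\Big)^{n'}\mu_1\cdots\mu_{n'}\;\mathcal V\prod_j\bar\varsigma_j,\qquad \mathcal V^2=\sum_{|S|=\beta+1}\frac{(\det K_S)^2}{\prod_{j\in S}\bar\varsigma_j^{\,2}}.$$
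The identity $|\mathbb S^{j}|\,\mu_1\cdots\mu_j=2(2\pi)^{j/2}$ and the bounds $j-1\le\mu_j^2\le j$ imply
$$|\mathbb S^{n-2}|\Big(\frac{f_0}2\Big)^n\Big(\frac2{\mu_{n'-\beta}}\Big)^{n'}\mu_1\cdots\mu_{n'}\asymp n.\tag{3.8}$$
Use polar coordinates in $x^\perp$. By Lemma A.1, (3.4), (3.6) and Cauchy–Schwarz, the expectation in (1) is at most
$$Cn\int\Big(\Phi\int\mathcal V^2dQ_z^{\otimes n}\Big)^{1/2}\frac{dm\,d\sigma}{\sigma^2},$$
with $\Phi$ replaced by its supremum over $\Omega$. By (3.2), (3.7) and the moment bound (5.2),
$$\int\mathcal V^2dQ_z^{\otimes n}\le Cn^{\beta+1}\frac{\sigma^2p^2s^{2\beta}}{\psi(p)^{2\beta+2}\sin^6\phi}\,\mathcal M^{n'}\le\frac{C\sigma^2\kappa^2}{\sin^6\phi}\,\mathcal M^{n'}.$$
Change variables using (3.1). The factor $\mathcal M^{n'/2}$ absorbs all negative powers of $\sin\phi$. Finally, $\int_0^\pi e^{-cn\iota^2}d\phi\le C/(\kappa\sqrt n)$, which proves (1).

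(2) Divide row $j$ by $2\bar\varsigma_j/\mu_{n'-\beta}$. The result is $[\widetilde K\,|\,G]$, where $G$ has independent centered entries of variance at most one and $\|\widetilde K_j\|\le Cd/\Psi(Y_j)$. By Cauchy–Binet, its squared Jacobian has mean at most $8\,(n')!\,\mathcal V^2$, where now $\mathcal V^2=(1+\|\widetilde K\|_F^2)^3$.

Since $\mu_j\mu_{j+1}=j$, we have $\sqrt{(n')!}\le Cn\,\mu_1\cdots\mu_{n'}$. Also $\int\mathcal V^2dQ_z^{\otimes N}\le d^C\mathcal M^{N-1}$ by (5.2). The preceding calculation now bounds the expectation by
$$d^{C(k+1)}\sup_\Omega\Phi^{1/2}\int\sigma^{k-2}\mathcal M^{(N-1)/2}\,dm\,d\sigma,$$
integrated over a region of bounded area. If $k\ge2$, use $\sigma\le3$. If $k\le1$, use $\sigma\ge\frac12\rho\sin\phi$ and absorb the powers of $\sin\phi$ as before. ∎

We now define the typical event. Write
$$A_jx=y_jx+\psi(y_j)u_j .$$
The vector $u_j$ is uniform on the unit sphere of $x^\perp$ and independent of $y_j$. Let $\operatorname{cl}(w)=\max(-5,\min(w,5))$.

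For an integer $1\le\ell\le n/1000$, put $n_1=n-1-\ell$. Define $q\in\mathbb R^{n_1}$ and $U:x^\perp\to\mathbb R^{n_1}$ by
$$q_j=\operatorname{cl}\Big(\frac{y_j-p}{s}\Big),\qquad (Uw)_j=\operatorname{Re}(w^*u_j).$$
Let $\mathcal G_\ell$ be the event
$$\|w\|+\frac{16n}{\ell}\|Uw-q\|\ge\frac{0.9\,n}{\sqrt\ell}\qquad\text{for all }w\in x^\perp .$$

**Lemma 3.2 (Exclusion Conditions).** *Let $n_1\le N\le n$ and $\mathcal G=\mathcal G_\ell$.*

1. *$\mathbb P(\mathcal G_\ell)\ge1-Ce^{-c\ell}$.*
2. *If $10^3\ell\le n\rho^2\le10^4\ell$, then $\Phi(z)\le Ce^{-c\ell}$.*

*In particular, Lemma 3.1 holds on this shell with $\mathcal E\le Ce^{-c\ell}$.*

*Proof.* We may assume that $\ell$ is large.

(1) Let $\mathsf D$ be diagonal with independent entries distributed as $\chi_{n-1}/\sqrt n$. Then $G=\mathsf DU$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $q$.

Lemma 5.1 gives $\mathbb Eq_j^2\ge0.99$, so $\|q\|^2\ge0.95n$ except with probability $e^{-cn}$. Gaussian concentration and Jensen's inequality give $\mathbb E\exp(c\|\mathsf D-I\|_F^2)\le C$. Together with Lemma A.2, these facts show that, with probability at least $1-Ce^{-c\ell}$,
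$$\|G^+q\|\ge\frac{0.95n}{\sqrt\ell},\qquad\|G^+\|\le\frac{8n}\ell,\qquad\|\mathsf D\|\le2,\qquad\|\mathsf D-I\|_F\le\frac{\sqrt\ell}{800}.$$
Now use $\|w\|\ge\|G^+Gw\|$, $\|q\|_\infty\le5$ and
$$Gw=q+(\mathsf D-I)q+\mathsf D(Uw-q).$$

(2) Define $R\in\mathbb R^{n_1}$ by
$$R_j=q_j-\sqrt M\,\frac m\sigma\operatorname{Re}(\mathbf e^*u_j).\tag{3.9}$$
Each $R_j$ is a function of $B_j$. Let $c_1$ be the constant in Lemma 5.3. If $\iota>c_1\rho$, then (3.5) already gives $\Phi\le e^{-c\ell}$.

Otherwise $m/\sigma\le1/\rho$. By Lemma 5.3, outside a set of $Q_z^{\otimes N}$-measure $Ce^{-c\ell}$,
$$\|R\|^2\le0.6n,\qquad\max_j|\mathbf e^*u_j|^2\le10^{-5}\rho.\tag{3.10}$$
Fix such a $\mathbf B$. It remains to prove $\mathbb P^\star_{\mathbf B}(\mathcal G_\ell)\le Ce^{-c\ell}$.

Let $G$ have rows $g_j/\sqrt n$, $j\le n_1$, and take
$$w=\sqrt M\,\frac m\sigma\,\mathbf e+G^+R.$$
If $R=0$, this vector violates $\mathcal G_\ell$, so assume $R\ne0$. Put $\hat R=R/\|R\|$ and $\xi=\sum_j\hat R_jg_j$.

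Condition on all Gaussian coordinates orthogonal to those of $\xi$. Varying $\xi$ changes row $j$ of the matrix defining $\widetilde J$ by a fixed real multiple of $\zeta_j\xi$. This is a real combination of $\xi$ and $i\xi$, so the perturbation has rank at most two. Every minor therefore has degree at most two in $\xi$.

By Lemma A.2, $\|G^+R\|^2=n\|R\|^2/\|\Pi\xi\|^2$, where $\Pi$ is conditionally a fixed projection of rank $\ell-\beta+1$. Lemma A.3 gives
$$\mathbb P^\star_{\mathbf B}\big(\|\Pi\xi\|^2<0.95\ell\big)\le Ce^{-c\ell}.$$
Outside this event,
$$\|w\|^2\le\frac{n}{2\rho^2}+\frac{0.6n^2}{0.95\ell}\le\frac{0.64n^2}{\ell}.\tag{3.11}$$

The minors have degree at most one in each $g_j$. Lemma A.3 thus also gives
$$\mathbb P^\star_{\mathbf B}\big(\|g_j\|<\sqrt n/2\big)\le Ce^{-cn},\qquad\mathbb E^\star_{\mathbf B}\,e^{c(\|g_j\|-\sqrt n)^2}\le C.$$
Let $\Xi=n^{-1}\sum_jR_j^2(\|g_j\|-\sqrt n)^2$. The weights $R_j^2/n$ sum to at most one, so $\mathbb E^\star_{\mathbf B}e^{c\Xi}\le C$ by Jensen's inequality. Except with probability $Ce^{-c\ell}$, we have $\Xi\le10^{-6}\ell$ and $\|g_j\|\ge\sqrt n/2$ for all $j$. Since
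$$(Uw-q)_j=R_j\Big(\sqrt{1-|\mathbf e^*u_j|^2}\,\frac{\sqrt n}{\|g_j\|}-1\Big),$$
it follows that
$$\|Uw-q\|\le2\cdot10^{-5}\rho\sqrt n+2\sqrt\Xi\le0.004\sqrt\ell.$$
This bound and (3.11) violate $\mathcal G_\ell$. The last assertion of the lemma follows by taking $r_0$ large. ∎

## 4 Proof of Theorems

### 4.1 Proof of Theorem 2.1

The parity argument is that of Xu [17]. Almost surely $\sum_jA_j\succ0$. Solutions then correspond to the fiber through $[x]$ of
$$[z]\longmapsto\frac{(z^*A_jz)_{j\le n}}{\sum_jz^*A_jz}.$$
This maps a compact manifold of dimension $n-1$ to an affine space of the same dimension, so its degree modulo two is zero. Almost surely every point of the fiber is regular, by Lemma A.1 and, at $x$, by Lemma 5.1(3). Hence $Z$ is finite and even.

By Lemmas 3.1 and 3.2, a solution with $2000\ell\le n\rho^2\le4000\ell$ exists with probability at most $C(1+\sqrt\ell)e^{-c\ell}$. Summing over dyadic $\ell$ gives, for $L\ge1$,
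$$\mathbb P(\text{some solution has }\rho\ge L/\sqrt n)\le Ce^{-cL^2}.\tag{4.1}$$
Taking $\mathcal G$ to be the whole space in Lemma 3.1 gives, for $L>0$,
$$\mathbb E\,\#\{\text{false solutions with }\rho\le L/\sqrt n\}\le CLe^{CL^2/r_*}.\tag{4.2}$$
Markov's inequality with $L^2=C\log T$ proves the tail bound.

Finally, $\rho\le\|z-x\|$ and $\rho\ge\|z-x\|/(2+\|z-x\|)$. Thus (4.2) gives the lower distance bound, and (4.1) gives the upper one. ∎

### 4.2 Proof of Theorem 2.2

The upper bound is (4.2) with $L=\sqrt n$. For the lower bound, restrict the Kac–Rice integral to
$$1/4\le\rho\le1/2,\qquad\kappa|\epsilon|\le n^{-1/2}.\tag{4.3}$$
Given $\mathbf B$, the $P^\perp$-parts of the rows of $DF$ are independent and uniform on spheres of radii $2\varsigma_j$. Multiply them by independent random signs and expand the determinant along the columns of $K$. Up to a common sign, this is a Rademacher polynomial of degree $\beta+1$. Lemma A.3 and Cauchy–Schwarz give
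$$\mathbb E[J\mid\mathbf B]\ge c\Big(\frac2{\mu_{n'}}\Big)^{n'}\mu_1\cdots\mu_{n'}\binom n{\beta+1}^{-1/2}\sum_{|S|=\beta+1}|\det K_S|\prod_{j\notin S}\varsigma_j .$$

On (4.3), $\sigma$ and $|\det\mathcal L|$ are of order one. Restrict to bounded $(B_j-pI)/s$ and use Lemma 5.1 to obtain
$$\int\frac{|\det K_S|}{\prod_{j\in S}\bar\varsigma_j}\,dQ_z^{\otimes(\beta+1)}\ge\frac{c\,ps^\beta}{\psi(p)^{\beta+1}}=c\,\kappa M^{-(\beta+1)/2}.$$
By Lemma 5.2, each remaining row contributes at least $1+c\eta^2-C/n$. In view of (3.8), the Kac–Rice density with respect to $d\rho\,d\phi$ is at least $cn\kappa e^{cn\eta^2}$. The region (4.3) has area at least $c/(\kappa\sqrt n)$, which proves the claim. ∎

### 4.3 Proof of Theorem 2.3

After discarding equations in part (2), write $N=n-k$ with $-1\le k\le n/2$. By [10, Theorem 6.5], if $N\ge Cd/r$, then
$$\Big\|\frac1N\sum_jA_j-\frac rdI\Big\|\le\frac r{2d}$$
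with probability at least $1-e^{-cd}$. Its proof by beta tails and a net applies equally over $\mathbb R$. On this event,
$$\|z\|^2\le3+2d\|F(z)\|_\infty\qquad\text{for all }z.\tag{4.4}$$
Let $\theta\le d^{-10}$ be a power of $d$ to be chosen, and put $\delta=\theta^2/(8n)$. Call $z_0\in\mathcal W$ a *near solution* if $\|F(z_0)\|_\infty\le\delta^2$ and $\|z_0\|\le2$.

**Step 1: A near solution produces a patch of exact solutions of a subsystem.** For $S\subset\{1,\dots,N\}$, let $J_S$ be the Jacobian of $F_S=(F_j)_{j\in S}$, with $J_\emptyset=1$. Choose $S$ to maximize $\theta^{-|S|}J_S(z_0)$, and put $k'=N-|S|$.

Each gradient indexed by $S$ has distance at least $\theta$ from the span of the others in $S$. Hence $\|DF_S(z_0)^+\|\le\sqrt n/\theta$. Each remaining gradient is within $\theta$ of the span of those in $S$.

For $w\in\ker DF_S(z_0)$ with $\|w\|\le\delta$, consider
$$w'\longmapsto-DF_S(z_0)^+\Big(F_j(z_0)+(w+w')^*A_j(w+w')\Big)_{j\in S}.$$
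This is a contraction on $\|w'\|\le\delta$, and its values have norm at most $5n\delta^2/\theta\le\theta\delta$. Its fixed point gives a regular zero $z=z_0+w+w'$ of $F_S$ with
$$|F_j(z)|\le6\theta\delta\qquad(j\notin S).\tag{4.5}$$
Replace $z$ by $-z$ where necessary to stay in $\mathcal W$. These zeros form a set of $\mathcal H^{k+k'}$-measure at least $\frac12(\delta/n)^{k+k'}$, on which $|\rho-\rho(z_0)|\le4\delta$.

**Step 2: The probability of a patch.** Suppose $\rho(z_0)\ge2d^{-10}$. The projections outside $S$ are independent of $F_S$. By Lemma 5.1(3), each condition (4.5) has probability at most $d^{12}\theta\delta$ at a fixed point with $\rho\ge d^{-10}$.

Apply Lemma 3.1(2) to $F_S$, or the trivial volume bound if $S=\emptyset$, and then Markov's inequality. For a given $S$ and a given range of $\rho$, the probability that a patch exists and $\mathcal G$ holds is at most
$$d^{C_1(k+2)}\,\delta^{-k}\,(d^{C_1}\theta)^{k'}\,\mathcal E.\tag{4.6}$$
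Here $\mathcal G$ is any event determined by $(A_jx)_{j\in S}$, and $C_1$ does not depend on $\theta$. Fix $\theta=d^{-C_1-10}$. For each $k'$ there are at most $N^{k'}$ sets $S$, and $Nd^{C_1}\theta\le1/d$.

**Step 3: Part (1).** Consider near solutions with $2000\ell\le n\rho^2\le4000\ell$, where $\ell\ge C_2(k+1)\log d$. Let $c_2$ be a small constant.

- If $k'>c_2\ell/\log d$, take $\mathcal G$ to be the whole space. The sum of (4.6) over these $S$ is at most $d^{C(k+1)}e^{-c_2\ell+C\ell/r_*}$.
- There are at most $2e^{2c_2\ell}$ other sets $S$, each with $|S|\ge n-1-\ell$. For each, form $\mathcal G_\ell$ from its first $n-1-\ell$ indices. By Lemma 3.2, all these events hold except with probability $Ce^{-c\ell}$, and (4.6) applies with $\mathcal E\le Ce^{-c\ell}$.

The shell therefore contains a near solution with probability at most $d^{C(k+1)}e^{-c\ell}$. For large $C_2$, the sum over dyadic $\ell$ is at most $d^{-k-1}$. Part (1) follows from (4.4) and $\|z_0-x\|\le3\rho(z_0)$.

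**Step 4: Part (2).** Now $k=-1$. Apply Step 3 to the first $n$ equations. Except with probability $1/d$, all near solutions satisfy $n\rho^2\le C\log d$. On this range $\mathcal E\le d$ when $r_0$ is large, so the sum of (4.6) is at most $d^{C_1+1}\delta\le1/d$. Thus, except with probability $C/d$, all near solutions lie within $6d^{-10}$ of $x$.

By Lemma 5.1(3), $\operatorname{Re}(w^*A_jx)$ has density at most $Cd$ for every unit $w$ with $x^*w\in\mathbb R$. Except with probability $C/d$, each of the first $n$ rows of $DF(x)$ therefore has distance at least $d^{-3}$ from the span of the other $n-1$. For $\|w\|\le6d^{-10}$ with $x^*w\in\mathbb R$, we then have
$$\|F(x+w)\|_\infty\ge\frac{\|w\|}{nd^{3}}-\|w\|^2\ge d^{-5}\|w\|.$$
This proves part (2) when $\|F(z)\|_\infty\le\delta^2$. For larger residuals it follows from (4.4). ∎

## 5 Concentration Inequalities

We drop the index $j$ and set
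$$X=(B-pI)/s,\qquad\tau=(t-p)/s,\qquad\tilde b=b/s.$$
Let $\Theta\ge1$ be the maximum of $p/\lambda$ and $(1-p)/(1-\lambda)$ over the eigenvalues $\lambda$ of $B$. Every number $y$ between these eigenvalues satisfies $\Theta^{-1/2}\le\Psi(y)\le1+\|X\|$. In an integral against $H_\epsilon$, these quantities are evaluated at $v=-\epsilon t$. All limits are as $r_*\to\infty$, uniformly in $d$.

**Lemma 5.1 (Distribution and moments).**

1. *We have $H\to e^{-\operatorname{tr}X^2/2}$ uniformly for bounded $X$, and*
$$H\le C\,\Theta^{-20}\exp\big(-\|X\|/3-M|\mathbf e^*u|^2/3\big).\tag{5.1}$$
2. *We have $\int\Psi(t+\operatorname{Re}b)H_0\,d\nu=1$ and $\nu=(1+o(1))\pi^{-(\beta+1)/2}d\tau\,d\tilde b$. For every $\epsilon$,*
$$\int\Theta^{20}(1+\|X\|)^{20}e^{M|\mathbf e^*u|^2/3}H_\epsilon\,d\nu\le C.\tag{5.2}$$
3. *Under the Haar law, $(x^*Ax-p)/s$ converges in distribution to $\mathcal N(0,1)$. If $\Delta\ne0$ is Hermitian of rank at most two, then $\operatorname{tr}(A\Delta)$ has density at most $Cd/\|\Delta\|_F$.*

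*Proof.* (1) Write $H=h(\lambda_1)h(\lambda_2)$, where
$$h(\lambda)=\Big(\frac\lambda p\Big)^a\Big(\frac{1-\lambda}{1-p}\Big)^{a'}\le1.$$
Taylor expansion gives $\log h(p+sw)=-w^2/2+O(\eta|w|^3)$ for bounded $w$. Concavity of $\log h$ then gives $H\le Ce^{-\|X\|}$.

Next, $h(\lambda)\le(e\lambda/p)^a$ and $h(\lambda)\le(e(1-\lambda)/(1-p))^{a'}$. Together with $h\le1$, these imply $H\le C\Theta^{-60}$.

Finally, with $y=x^*Ax$,
$$\frac{\det B}{y}+\frac{\det(I-B)}{1-y}=1-|\mathbf e^*u|^2.$$
Let $y'\in[0,1]$ be the first summand divided by the sum. Then
$$H=h(y)h(y')(1-|\mathbf e^*u|^2)^M\le e^{-M|\mathbf e^*u|^2}.$$
The geometric mean of the three bounds is (5.1).

(2) Let $f,f'$ be the normalized sum and difference of the two basis vectors of $P$. Then $f^*Af=t+\operatorname{Re}b$ and $\operatorname{Re}(f'^*Af)=v$. Hence $v/\psi(f^*Af)$ is a coordinate of a uniform unit vector in $f^\perp$, independent of $f^*Af$. This gives
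$$c_0\int\psi(t+\operatorname{Re}b)H_0\,dt\,db=f_0,$$
which is the first assertion. The others follow from (1), dominated convergence and $\|X\|\ge|\tau|+|\tilde b|$.

(3) By (1), the density of $X$ converges to a Gaussian density and is at most $Ce^{-\|X\|/3}$. Its one-dimensional marginals are therefore bounded. Now use $s\ge c/d$. ∎

**Lemma 5.2 (Mass of one row).** *The total mass of $Q_z$ is at most the quantity $\mathcal M$ in (3.5). On the region (4.3),*
$$\int(\varsigma/\bar\varsigma)\,dQ_z\ge1+c\eta^2-C/n.$$

*Proof.* Let $Y_1=t+\alpha\operatorname{Re}b$ and $\mathcal I(\alpha)=\int\Psi(Y_1)H_0\,d\nu$. We have $\mathcal I(1)=1$, and $\mathcal I'(0)=0$ by symmetry. Since $\psi''=-1/(4\psi^3)$,
$$-\mathcal I''(\alpha)=\frac{\eta^2}4\int\frac{(\operatorname{Re}\tilde b)^2}{\Psi(Y_1)^3}H_0\,d\nu\asymp\eta^2\qquad(0\le\alpha\le1).$$
Consequently
$$\mathcal I(\alpha)-1\asymp\eta^2\gamma^2.\tag{5.3}$$
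Moreover, $|\psi(Y)^2-\psi(Y_1)^2|\le|Y-Y_1|=|\gamma\epsilon|t$, so
$$|\Psi(Y)-\Psi(Y_1)|\le\frac{\eta|\gamma|}{\Psi(Y_1)}\cdot\frac{|\epsilon|t}{s}.\tag{5.4}$$
On the support of $H_0$,
$$\frac{H_\epsilon}{H_0}=\Big(1-\frac{\epsilon^2t^2}{t^2-|b|^2}\Big)_+^{a}\Big(1-\frac{\epsilon^2t^2}{(1-t)^2-|b|^2}\Big)_+^{a'}.\tag{5.5}$$

For the upper bound, (5.5) is at most $(\sin\phi)^ae^{-\epsilon^2V}$, where $V=a/2+a't^2/(1-t)^2$. Both $t/p$ and $(1-t)/(1-p)$ are at most $1+|\tau|$, and $a/p^2+a'/(1-p)^2=s^{-2}$. Hence
$$V\ge\frac{t^2}{2s^2(1+|\tau|)^2},\qquad\frac{|\epsilon|t}{s}\,e^{-\epsilon^2V}\le2\iota(1+|\tau|).$$
On $|\tau|,|\tilde b|\le1$ we also have $1-e^{-\epsilon^2V}\ge c\iota^2$. Combining these facts with (5.2)–(5.4), we obtain
$$\int dQ_z\le\|z\|(\sin\phi)^{a+1}\big(1+C\eta^2\gamma^2+C\eta\iota|\gamma|-c\iota^2\big).$$
Since $|\gamma|\le\iota+2\rho$ and $\eta$ is small, the last factor is at most $\exp(C\eta^2\rho^2-c\iota^2)$. By (3.2),
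$$\|z\|(\sin\phi)^{1+a/2}\le e^{2\rho|\epsilon|-a\epsilon^2/4}\le e^{4\rho^2/a}.$$
This proves (3.5).

For the lower bound, assume (4.3). Bernoulli's inequality in (5.5) gives
$$H_\epsilon\ge H_0\big(1-\iota^2(t/p)^2\Theta^2\big),$$
with $\Theta$ evaluated at $v=0$. Also $\gamma\ge c$ and $\|z\|\sin\phi\ge1-C|\epsilon|\ge1-C\eta\iota$. Therefore (5.2)–(5.4) give
$$\int dQ_z\ge1+c\eta^2-C\eta\iota-C\iota^2\ge1+c\eta^2-C/n.$$
Finally, $\varsigma^2\ge\bar\varsigma^{\,2}-\|z\|^2s^2\|X\|^2$. Thus $\varsigma/\bar\varsigma\ge1-\Theta\|X\|^2/M$, and (5.2) completes the proof. ∎

The last lemma is the halving of the variance described in the introduction.

**Lemma 5.3 (Residual variance).** *There is a constant $c_1\in(0,1/2)$ such that, if $\iota\le c_1\rho$, $n\rho^2\ge1$ and $N\le n$, then (3.10) holds outside a set of $Q_z^{\otimes N}$-measure $Ce^{-cn\rho^2}$.*

*Proof.* Let $R$ denote a single residual (3.9), and put $y=x^*Ax$. In the basis $x,\mathbf e$, the equation $z^*Az=y$ reads
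$$(m^2-1)y+2m\sigma\psi(y)\operatorname{Re}(\mathbf e^*u)+\sigma^2(2t-y)=0.$$
Since $\|z\|^2-1=2\sigma\cot\phi$, it follows that
$$R=\operatorname{cl}\Big(\frac{y-p}s\Big)-\frac1{\Psi(y)}\Big(\frac{y-t}s-\frac{y\cot\phi}{\sigma s}\Big).$$
The assumption $\iota\le c_1\rho$ gives $|y\cot\phi|/(\sigma s)\le Cc_1y/p$. The vector $x$ has real coordinates in the eigenbasis, so
$$(y-t)/s=\alpha'\operatorname{Re}\tilde b+O(c_1t/p)$$
for a deterministic $\alpha'\in[-1,1]$. In particular, $|R|\le C\sqrt\Theta(1+\|X\|)$.

Let $c_1\to0$ and $r_*\to\infty$, passing to a subsequence along which $\alpha'$ converges. By Lemma 5.1, $Q_z$ converges to a probability law under which $\tau$ and $\operatorname{Re}\tilde b$ are independent $\mathcal N(0,1/2)$ variables. The residual converges to
$$\tau-(W-\operatorname{cl}W),\qquad W=\tau+\alpha'\operatorname{Re}\tilde b.$$
The Gaussian $W$ has variance at most one, so $\|W-\operatorname{cl}W\|_{L^2}<10^{-3}$. By dominated convergence, we can fix $c_1$ so that, for all sufficiently large $r_*$,
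$$\int R^2\,dQ_z\le0.51.$$

By (3.9), $\rho|R|\le5+\sqrt M|\mathbf e^*u|$. Thus (5.2) gives $\int R^4e^{\rho^2R^2/6}dQ_z\le C$. Use $e^w\le1+w+w^2e^w$ for $w\ge0$. Choosing a small constant $\lambda>0$ and then $r_0$ large, we obtain
$$\int e^{\lambda\rho^2R^2}dQ_z\le e^{C\eta^2\rho^2}+0.51\lambda\rho^2+C\lambda^2\rho^4\le e^{0.55\lambda\rho^2}.$$
By Markov's inequality, the first condition in (3.10) fails on a set of measure at most $e^{-0.05\lambda n\rho^2}$.

By (5.2) and (3.5), the second fails on a set of measure at most
$$Cn\exp\big(-10^{-5}M\rho/3+C\eta^2n\rho^2\big).$$
Since $n\rho\ge\max(\sqrt n,n\rho^2)$, this is at most $Ce^{-cn\rho^2}$. ∎

## Appendix A Definitions and Lemmas

We write $\mathcal H^k$ for $k$-dimensional Hausdorff measure and $G^+$ for the pseudoinverse of $G$.

**Lemma A.1 (Kac–Rice formula).** *Let $1\le N\le n$. Almost surely, the zeros of $F$ in $\mathcal W\setminus\{x\}$ with $m\sigma=0$ have zero $\mathcal H^{n-N}$-measure. If $N=n$, all zeros with $m\sigma>0$ are almost surely regular. For measurable $g\ge0$ supported on $m\sigma>0$,*
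$$\mathbb E\int_\Sigma g(z,A)\,d\mathcal H^{n-N}(z)=\int_{\mathcal W}\int\mathbb E[gJ\mid\mathbf B]\,d\Lambda_z^{\otimes N}\,dz.$$

*Proof.* For $\sigma>0$, the equation $F_j(z)=0$ defines a hypersurface in the Grassmannian. It is regular unless $A_j$ commutes with $zz^*-xx^*$. This condition, and the condition $\det B_j\det(I-B_j)=0$, have codimension at least two. A semialgebraic dimension count therefore removes these points and those with $m=0$. For $\sigma=0$, the only zero is $x$.

Apply the coarea formula to the two projections of the remaining incidence manifold $\{(z,A):F(z)=0\}$, as in [2, Chapter 13]. By (3.3), the measure induced on $B_j$ is $\Lambda_z$. Sard's theorem for the projection onto $A$ gives regularity. ∎

**Lemma A.2 (Gaussian pseudoinverse).** *Let $G$ be an $n_1\times(n_1+\ell)$ standard Gaussian matrix with $\ell\ge4$, and let $q$ be a fixed unit vector. The projection $\Pi$ onto $\ker((I-qq^\top)G)$ has rank $\ell+1$ and is independent of $G^\top q$. Moreover,*
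$$\|G^+q\|^{-2}=\|\Pi G^\top q\|^2\sim\chi^2_{\ell+1},\qquad\mathbb P\Big(\|G^+\|>\frac{e^2\sqrt{n_1+\ell}}{\ell+1}\Big)\le e^{-\ell}.$$

The identity holds because $Gw=q$ means $w=\Pi w$ and $\langle G^\top q,w\rangle=1$. The tail bound is [8, Proposition 10.4].

**Lemma A.3 (Polynomial weights).** *Let $\mathcal J$ be the Euclidean norm of a vector of polynomials of degree at most three in independent standard Gaussian or Rademacher variables. Then $\|\mathcal J\|_{L^2}\le C\|\mathcal J\|_{L^1}$. Consequently, for every $f\ge0$,*
$$\mathbb E[\mathcal Jf]\le C\,\mathbb E[\mathcal J]\,(\mathbb Ef^2)^{1/2}.$$

Hypercontractivity [14, Chapters 9 and 11], applied to the polynomial $\mathcal J^2$, gives $\|\mathcal J\|_{L^4}\le C\|\mathcal J\|_{L^2}$. Hölder's inequality gives the two assertions.
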